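# A short proof of the facet description of Kuznetsov's extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznetsov's independence condition asks that the expectation interval of every product $f(X)g(Y)$ be the product of the expectation intervals of the factors. For two finite-valued variables with finitely generated credal sets, Cozman described the largest joint credal set that has these marginals and obeys the condition: it is defined by the marginal facet inequalities and their pairwise products. We give a short proof of this theorem. The seven sign cases of the original argument are replaced by one convex combination of two terms, and no duality theorem is needed.

**Keywords**

Credal sets, Kuznetsov independence, interval multiplication, lower expectations, linear programming.

## 1 Introduction

When beliefs are modelled by a set of probability distributions, each function $h$ has an interval $\mathbb{E}[h]$ of expected values. Kuznetsov [8] proposed to call $X$ and $Y$ independent when

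$$\mathbb{E}[f(X)g(Y)]=\mathbb{E}[f(X)]\times\mathbb{E}[g(Y)] \tag{1}$$

for all bounded $f$ and $g$, where $\times$ multiplies intervals.

Condition (1) imposes infinitely many constraints. Cozman [5, Theorem 3] showed that, for finite-valued variables with finitely generated marginal credal sets, finitely many linear inequalities describe the largest joint set satisfying it. His proof, the only earlier one we know, expresses supporting hyperplanes as combinations of facets and then examines seven sign patterns for the endpoints of $\mathbb{E}[f]$ and $\mathbb{E}[g]$. The condition is compared with other notions of independence in [4, 7]. Cozman and de Campos [6] treat several variables and give a column generation algorithm; we have consulted only the abstract of that paper.

Here we prove Cozman's theorem without examining those signs. We write $f$ as a combination of two functions that have nonnegative lower expectations and add up to one. Weighting an admissible joint density by either function gives a multiple of an admissible density for $Y$, and this places the expectation of $fg$ in the required interval.

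Both ingredients have precedents. The set defined by the product inequalities is known elsewhere as the *maximal tensor product* of two convex sets (see [10] and [3, Section 3.4]). Reading its elements as positive "conditioning" maps is standard in that literature [2, Section 3.3]. Multiplying by the bound factors $f-a$ and $b-f$ is the device behind the envelopes of a bilinear term due to McCormick [9] and Al-Khayyal and Falk [1]. Our contribution is to apply these ideas to (1). The proof assumes no result from the references.

Section 2 fixes the definitions, Section 3 contains the theorem and its proof, and Section 4 concludes.

## 2 Credal sets, facets, and Kuznetsov's extension

The variables $X$ and $Y$ take finitely many values. Functions and densities of one variable are column vectors, and $\mathbf 1$ is the constant function one. A joint density is a matrix $P$ with rows indexed by the values of $X$. Its marginals are therefore $P\mathbf 1$ and $P^\top\mathbf 1$, and

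$$E_P[f(X)g(Y)]=f^\top Pg .$$

A *credal set* is a nonempty set of densities. It is *finitely generated* if it is a polytope. The infimum and supremum of the expectations of $h$ over the set are $\underline E[h]$ and $\overline E[h]$, and $\mathbb{E}[h]=[\underline E[h],\overline E[h]]$. The product of two intervals is

$$[a,b]\times[c,d]=\{st: s\in[a,b],\ t\in[c,d]\}.$$

This is again an interval, whose endpoints are the least and greatest of $ac,ad,bc,bd$.

*Kuznetsov's extension* of credal sets $K(X)$ and $K(Y)$ is the largest joint credal set that has these marginals and satisfies (1). Its existence will be part of what we prove.

To say that $K(X)$ is *defined by the facets* $\tilde f_1,\dots,\tilde f_m$ means that

$$K(X)=\{r:\ \mathbf 1\cdot r=1,\ \ \tilde f_i\cdot r\ge 0\ \text{ for } i=1,\dots,m\}, \tag{2}$$

where $r$ ranges over all real vectors. Every finitely generated credal set has such a description. Facets lying on the boundary of the probability simplex belong to the list, and if the set has lower dimension, each further equation is listed as two opposite inequalities. Redundant inequalities are allowed. We describe $K(Y)$ by $\tilde g_1,\dots,\tilde g_n$ in the same way, and we put $\tilde f_0=\mathbf 1$ and $\tilde g_0=\mathbf 1$.

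Dropping the normalization in (2) gives the following observation.

> $(*)$ If $\tilde f_i\cdot r\ge0$ for all $i\ge 0$, then $r=\lambda p$ with $p\in K(X)$ and $\lambda=\mathbf 1\cdot r\ge0$.

Indeed, if $\lambda>0$, take $p=r/\lambda$. If $\lambda=0$, take any $p\in K(X)$. By (2), the ray $p+tr$, $t\ge0$, stays in the bounded set $K(X)$, so $r=0$. The same observation holds for $K(Y)$.

## 3 The facet description of Kuznetsov's extension

**Theorem 1 (Cozman [5, Theorem 3])** *Let $X$ and $Y$ take finitely many values, and let the finitely generated credal sets $K(X)$ and $K(Y)$ be defined, as in (2), by facets $\tilde f_i$ and $\tilde g_j$. Their Kuznetsov's extension is the set $K_*$ of joint densities $P$ under which every $\tilde f_i$, every $\tilde g_j$ and every product $\tilde f_i\tilde g_j$ has nonnegative expectation; that is,*

$$\tilde f_i^\top P\,\tilde g_j\ge0\qquad\text{for all } i,j\ge0. \tag{3}$$

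**Proof.** The intervals $\mathbb{E}[\tilde f_i]$ and $\mathbb{E}[\tilde g_j]$ lie in $[0,\infty)$, hence so does their product. Thus every joint credal set that has the given marginals and satisfies (1) is contained in $K_*$.

The set $K_*$ contains $pq^\top$ for all $p\in K(X)$ and $q\in K(Y)$. Together with the inequalities (3) for $j=0$ and for $i=0$, this shows that its marginals are exactly $K(X)$ and $K(Y)$. For any $f$ and $g$, the expectations of $fg$ under these product densities fill $\mathbb{E}[f]\times\mathbb{E}[g]$. It remains to show that $E_P[fg]$ lies in this interval for every $P\in K_*$.

Let $a=\underline E[f]$, take any $b>\overline E[f]$, and set

$$u_1=\frac{b-f}{b-a},\qquad u_2=\frac{f-a}{b-a}.$$

Then $u_1+u_2=\mathbf 1$, $\ f=au_1+bu_2$, and $\underline E[u_k]\ge0$ for $k=1,2$.

By (3) and $(*)$, each vector $P\tilde g_j$ is a nonnegative multiple of a density in $K(X)$. Hence $u_k^\top P\tilde g_j\ge0$ for all $j\ge0$. Now $(*)$ for $K(Y)$ gives $P^\top u_k=\lambda_kq_k$, with $q_k\in K(Y)$ and $\lambda_k=u_k^\top P\mathbf 1\ge0$. Since $\lambda_1+\lambda_2=\mathbf 1^\top P\mathbf 1=1$, the number

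$$E_P[fg]=(au_1+bu_2)^\top Pg=\lambda_1\,aE_{q_1}[g]+\lambda_2\,bE_{q_2}[g] \tag{4}$$

is a convex combination of two points of the interval $[a,b]\times\mathbb{E}[g]$, and so belongs to it. Letting $b$ decrease to $\overline E[f]$ gives $E_P[fg]\in\mathbb{E}[f]\times\mathbb{E}[g]$. $\square$

As noted in [5], the lower expectation of any $h(X,Y)$ is then the value of a finite linear program: minimize $E_P[h]$ over the joint densities that satisfy (3).

Identity (4) also covers the delicate seventh case of [5], in which both $\mathbb{E}[f]$ and $\mathbb{E}[g]$ contain zero. The argument given there splits $K_*$ according to the sign of $E_P[f]$, and asserts the lower bound $\overline E[f]\,\underline E[g]$ for $E_P[fg]$ on the part where $E_P[f]\ge0$. That intermediate bound can fail.

**Example 1** Let $X$ take values in $\{-1,1\}$ and $Y$ in $\{-1,3\}$. Let both marginal sets contain all densities, so that $K_*$ contains all joint densities. Take $f=X$ and $g=Y$, and let $P$ put mass $1/2$ on each of $(-1,3)$ and $(1,-1)$. Then $E_P[f]=0$, but

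$$E_P[fg]=-2<-1=\overline E[f]\,\underline E[g].$$

The value $-2$ does lie in $\mathbb{E}[f]\times\mathbb{E}[g]=[-3,3]$, as Theorem 1 requires. $\square$

## 4 Conclusion

The facet description of Kuznetsov's extension follows from the normalization step $(*)$, used once for each variable, and the two-term identity (4). Zero probabilities, lower-dimensional marginal sets and one-point expectation intervals need no separate argument.

The proof never uses the finiteness of the lists $\tilde f_i$ and $\tilde g_j$. For finite-valued $X$ and $Y$, it therefore applies unchanged to closed convex marginal credal sets described as in (2) by infinitely many inequalities. In that setting, (3) is an infinite system as well.
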